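# The Eigenvalues of Self-Attention Trace a Kernel Learning Curve: Concentric Rings and the Failure of the Circular Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of an attention matrix are the rates at which it mixes tokens. At random initialization they have been modeled by the circular law for Markov matrices with independent weights, but their actual distribution has remained unknown. We determine it at fixed temperature, for every context length $n$ that is at most polynomial in the head dimension $d$. For Gaussian queries and arbitrary incoherent keys, $n$ times the squared modulus of the $k$-th nontrivial eigenvalue follows the learning curve of the softmax kernel at sample size $k$, uniformly in $k$. For Gaussian keys the limit is explicit, and the independent-weight prediction is correct only when $d\gg n$. When $d\ll n$, the bulk contracts to a smaller disc surrounded by concentric rings, one for each Taylor degree $j$ with $d^j\ll n$. We find the exact eigenvalue density of each ring. The proof eliminates tokens one at a time and computes the log-determinant with an error smaller than the number of eigenvalues being counted, even when that number is a small power of $n$.

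## 1 Introduction

A self-attention layer (Vaswani et al., 2017) multiplies its input by a row-stochastic, non-symmetric matrix. The gap between the trivial eigenvalue $1$ and the rest of the spectrum is a basic explanation of rank collapse, the tendency of all tokens to become alike (Dong et al., 2021; Nait Saada et al., 2025). A finer question is how many modes decay at each rate. Answering it requires the distribution of the eigenvalues in the complex plane.

Nait Saada et al. (2025) treat attention at initialization as a row-normalized matrix of independent weights. For that model, the eigenvalues multiplied by $\sqrt n$ fill a disc uniformly (Bordenave et al., 2012). Hayase et al. (2026) observed that attention scores are dependent, so this theorem does not apply, and they computed the correct law of the singular values. Singular values do not determine the eigenvalues of a non-normal matrix. To our knowledge, the eigenvalue law has remained open, even for $n=d$.

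We settle this question. Theorem 3.1 gives the modulus of every eigenvalue in terms of a fixed-point equation familiar from kernel regression. Theorem 3.2 gives the two-dimensional law for Gaussian keys in all polynomial regimes, including contexts much longer than the head dimension. In those regimes, the staircase of the kernel learning curve appears as a sequence of rings.

The rings hold the slowest nontrivial modes, but they contain a vanishing fraction of the eigenvalues. A limit theorem for the empirical distribution therefore cannot detect them. Our main technical result, Proposition 4.6, is an estimate of the characteristic polynomial that is accurate on each ring's own scale.

### 1.1 Related Work

**Spectra of attention matrices.** Hayase et al. (2026) obtain the bulk singular value law for $d\asymp n$ by controlling the softmax normalizer and expanding the exponential. Jerschow (2026) finds the upper edge of the singular values, and Hayase and Karakida (2026) treat several heads. The latter two papers condition on the keys and identify the covariance of a row with an exponential kernel. We use these devices too, and prove the versions we need. Li and Yao (2026) study eigenvalues in a different model, with isotropic score geometry, in which the spectrum is real and concentrates at $0$ and $1$.

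**Non-Hermitian random matrices.** The circular law (Tao and Vu, 2010) has counterparts for unitarily invariant matrices (Guionnet et al., 2011) and for decaying correlations (Alt and Krüger, 2021). Our bulk law has the form found by Haagerup and Larsen (2000) for $R$-diagonal operators. Attention is not unitarily invariant, and for $d\ll n$ its row covariance has eigenvalues on several polynomially separated scales. Tao (2013) studied random outliers produced by a large perturbation of rank one. Here the perturbations have growing rank and depend on the bulk.

The orthogonal expansion of the characteristic polynomial and the argument of Lemma B.2 follow Bordenave et al. (2022). Sah et al. (2023) also build a determinant incrementally, by a different process. Our use of an interpolation with a remainder of fixed sign is in the spirit of Guerra (2003). Lemma A.2 is a Gaussian relative of the dimension-free small-ball estimates of Carbery and Wright (2001) and Nazarov et al. (2003).

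**Kernel learning curves.** Equation (2.2) is the noiseless case of a classical self-consistent approximation to the error of Gaussian process regression (Sollich and Halees, 2002). The degree-by-degree structure of inner-product kernels is known from Ghorbani et al. (2021), Misiakiewicz (2022), and Lu and Yau (2022). Those works concern symmetric matrices. Lemma B.3 is a weak form of this structure.

## 2 Preliminaries

Fix $\beta>0$ and put $\theta=e^{\beta^2}-1$. Given keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^d$, set $w_j=\beta\mathbf k_j/\sqrt d$ and $W_{jl}=\langle w_j,w_l\rangle$. The queries $q_1,\dots,q_n$ are independent $\mathcal N(0,I_d)$ vectors, independent of the keys. The attention matrix is
$$A_{ij}=\frac{\exp\langle q_i,w_j\rangle}{\sum_{l=1}^n\exp\langle q_i,w_l\rangle}.$$
We order its eigenvalues as $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. The keys are *incoherent* if, for a fixed $a\in(0,1]$,
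$$\max_{j,l}|W_{jl}-\beta^2\delta_{jl}|\le n^{-a}.\tag{2.1}$$

**Remark 2.1.** Orthonormal input tokens with independent Gaussian query and key weights give independent standard Gaussian queries and keys. This is the setting of Nait Saada et al. (2025) and Hayase et al. (2026). If $d\ge n^b$, Bernstein's inequality shows that these keys satisfy (2.1) with probability tending to one, for any $a<\min(b/2,1)$.

**Definition 2.2.** For a nonzero positive semidefinite matrix $B$ and real $k\ge0$, the *learning curve* of $B$ is
$$\mathcal E_B(k)=\inf\big\{u>0:\ \operatorname{Tr}\,B(uI+kB)^{-1}\le1\big\}.\tag{2.2}$$
For $0<k<\operatorname{rank}B$, the number $\mathcal E_B(k)/k$ is the ridge parameter at which $B$ has effective dimension $k$. The *centered softmax kernel* is the matrix $H_{jl}=(e^{W_{jl}}-1)/n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|_*$ for the trace norm, and $B^{\circ j}$ for entrywise powers. We put $\log_\pm s=\max(\pm\log s,0)$. Throughout, $n$ is large. Constants may depend on $\beta$, $a$ and other fixed parameters, but not on $n$, $d$ or the keys.

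## 3 The Eigenvalue Law

**Theorem 3.1 (All moduli).** For any sequence of incoherent keys,
$$\max_{1\le k<n}\Big|\,n|\lambda_{k+1}|^2-\mathcal E_H(k)\Big|\longrightarrow0\quad\text{in probability.}$$

For exactly orthogonal keys with $W=\beta^2I$, we get $\mathcal E_H(k)=\theta(1-k/n)$, the radial profile of the circular law. To describe Gaussian keys, put
$$c_j=\frac{\beta^{2j}}{j!},\qquad T_j=\sum_{l\ge j}c_l,\qquad N_j=\binom dj,$$
so that $T_1=\theta$. For an arc $\mathcal A$ of length $|\mathcal A|\le2\pi$, let
$$\mathcal C(u,\mathcal A)=\#\{k\ge2:\ n|\lambda_k|^2>u,\ \arg\lambda_k\in\mathcal A\}.$$

**Theorem 3.2 (Rings and bulk).** Let the keys be independent $\mathcal N(0,I_d)$ vectors. Suppose that $n,d\to\infty$ and that, for some integer $\ell\ge1$,
$$N_{\ell-1}/n\to0,\qquad n/N_\ell\to\gamma\in[0,\infty).$$

(a) For every $1\le j<\ell$, every $u>T_{j+1}$ and every arc $\mathcal A$,
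$$\frac{\mathcal C(u,\mathcal A)}{N_j}\longrightarrow\frac{|\mathcal A|}{2\pi}\cdot\frac{u\,(T_j-u)_+}{c_j\,(u-T_{j+1})}\quad\text{in probability.}$$

(b) The measure $n^{-1}\sum_k\delta_{\sqrt n\lambda_k}$ converges weakly in probability to a rotation-invariant law $\mu$ on the disc $|z|^2\le T_\ell$. With $\varphi(v)=T_{\ell+1}+c_\ell/(1+\gamma c_\ell v)$, this law is given by
$$\mu\big\{|z|^2>\varphi(v)\big(1-v\varphi(v)\big)\big\}=v\varphi(v)\qquad\text{for }v\ge0\text{ with }v\varphi(v)\le1.$$
It is uniform on the disc if and only if $\gamma=0$.

The proofs are completed in Sections 4.5 and 4.6. Any sequence with $n$ at most polynomial in $d$ has a subsequence covered by Theorem 3.2. Among such sequences, the circular law of radius $\sqrt\theta$ therefore holds exactly when $d/n\to\infty$.

The $j$-th ring is the annulus $T_{j+1}<|z|^2<T_j$. The rings are adjacent, and the density grows by a factor of order $d$ from one ring to the next one inside it.

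**Table 1.** The spectrum of $\sqrt nA$ for Gaussian keys, as given by Theorem 3.2.

| Regime | Rings | Bulk radius (value at $\beta=1$) | Bulk density |
|---|---|---|---|
| $n\ll d$ | 0 | $\sqrt{T_1}$ (1.31) | uniform |
| $n\asymp d$ | 0 | $\sqrt{T_1}$ (1.31) | not uniform |
| $d\ll n\ll d^2$ | 1 | $\sqrt{T_2}$ (0.85) | uniform |
| $n\asymp d^2$ | 1 | $\sqrt{T_2}$ (0.85) | not uniform |
| $d^2\ll n\ll d^3$ | 2 | $\sqrt{T_3}$ (0.47) | uniform |

**Remark 3.3 (Reduction).** Fix incoherent keys. The rows of $A$ are then i.i.d. Let the row vector $\pi$ be their mean, and put $M=\sqrt n(A-\mathbf 1\pi)$. We have $M\mathbf 1=0$, and $M$ and $\sqrt nA$ induce the same map on $\mathbb C^n/\mathbb C\mathbf 1$. Hence the eigenvalues of $M$ are exactly $\zeta_k=\sqrt n\lambda_{k+1}$ for $k<n$, together with $\zeta_n=0$. We write $x$ for a generic row of $M$ and $\Gamma=\mathbb E[x^*x]$ for its covariance.

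## 4 The Log-Determinant at Every Scale

We compare the two functions
$$U(z)=\log|\det(I-M/z)|^2,\qquad \Lambda(u)=\max_{t\ge0}\big[\log\det(I+t\Gamma/u)-t\big].$$
Let $t(u)\in[0,n]$ be the maximizer. It vanishes for $u\ge\operatorname{Tr}\Gamma$, and otherwise it solves $\operatorname{Tr}\Gamma(uI+t\Gamma)^{-1}=1$. Thus $t(\cdot)$ is the inverse of $\mathcal E_\Gamma$. The envelope theorem gives $\Lambda'(u)=-t(u)/u$, so
$$\Lambda(u)=\int_u^\infty t(v)\,\frac{dv}v.\tag{4.1}$$

We will show that $U(z)$ is close to $\Lambda(|z|^2)$. The upper bound comes from an exact second moment, and the lower bound from an induction on the number of tokens.

### 4.1 Estimates for One Row

The next lemma, proved in Appendix A, contains everything we use about the softmax.

**Lemma 4.1.** Let $y=b+xB$ be any complex affine image of $x$, of any dimension, and let $S=|y|^2$.

1. $\|S\|_r\le C_r\,\mathbb ES$ for every $1\le r<\infty$.
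2. If $\mathbb ES>0$, then $\|\log_-(S/\mathbb ES)\|_2\le C$.
3. If $\mathbb ES\le\bar\tau$ and $\mathbb E[y^*y]\preceq I/t$ with $0<t\le n$, then $\|S-\mathbb ES\|_4^2\le C_{\bar\tau}\,n^{1-a/2}/t$.

Moreover,
$$\max_{j,l}|n\Gamma_{jl}-\theta\delta_{jl}|+\|\Gamma-H\|_*\le Cn^{-a/2}.\tag{4.2}$$

For $R=S/\mathbb ES$ we have $\log R\ge(R-1)-(R-1)^2-\mathbf 1_{R<1/2}\log_-R$. Also $\mathbb P(R<1/2)\le16\|R-1\|_4^4$. Part 2 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E\log S\ge\log\mathbb ES-C\min\Big\{1,\frac{\|S-\mathbb ES\|_4^2}{(\mathbb ES)^2}\Big\}.\tag{4.3}$$

### 4.2 The Second Moment

**Lemma 4.2.** For $|z|^2=u>0$,
$$\mathbb Ee^{U(z)}\le Cn^2e^{\Lambda(u)}\qquad\text{and}\qquad\mathbb Ee^{U(z)}\le\sum_{k\ge0}(\operatorname{Tr}\Gamma/u)^k.$$

*Proof.* Expand $\det(I-M/z)=\sum_J(-z)^{-|J|}\det M_J$ over principal minors. Distinct minors are orthogonal, since some centered row occurs in only one of them. Also $\mathbb E(\det M_J)^2=|J|!\det\Gamma_J$. Hence $\mathbb Ee^{U(z)}=\sum_{k=0}^nk!\,\sigma_k$, where $\sigma_k$ is the $k$-th elementary symmetric function of the eigenvalues of $\Gamma/u$.

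For the first bound, use $k^k\sigma_k\le\det(I+k\Gamma/u)\le e^{\Lambda(u)+k}$ and $k!\le e\sqrt k(k/e)^k$ for $k\ge1$. For the second, use $k!\,\sigma_k\le(\operatorname{Tr}\Gamma/u)^k$. ∎

### 4.3 Eliminating One Token

Call a random row $y\in\mathbb C^m$ *admissible* if it has the law of $xB$ for a deterministic matrix $B$. Let $Y$ be an $m\times m$ matrix whose rows are independent copies of $y$, and put
$$\mathcal D(y)=\mathbb E\log|\det(I-Y)|^2,\qquad\Sigma=\mathbb E[y^*y].$$
For $t>0$ define the deterministic quantities
$$G=(I+t\Sigma)^{-1},\qquad p_j=1-G_{jj},\qquad\tau=\operatorname{Tr}\Sigma G,\qquad\Phi=\sum_jp_j^2,$$
and the random variables $\xi_j=yGe_j$ and $\kappa=yGy^*$.

The $p_j\in[0,1)$ are leverage scores. They increase with $t$, and $\sum_jp_j=t\tau$. Further, $\tau=\mathbb E\kappa=\partial_t\log\det(I+t\Sigma)$. From $tG\Sigma G=G-G^2$ and $G^2\preceq G$ we obtain
$$\mathbb E|\xi_j|^2\le\frac{p_j(1-p_j)}t,\qquad\sum_{l\ne j}|G_{lj}|^2\le p_j,\qquad\sum_j|\xi_j|^2\le\kappa.\tag{4.4}$$

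Fix an index $i$, reveal the $i$-th row of $Y$, and call it $y$. By Lemma 4.1, $y_i\ne1$ almost surely and $\log|1-y_i|$ is integrable. Let $V$ be the matrix with columns $e_l+e_iy_l/(1-y_i)$ for $l\ne i$. The Schur complement formula gives
$$\det(I-Y)=(1-y_i)\det(I-Y'),$$
where $Y'$ consists of the other rows of $Y$ multiplied by $V$. Given $y$, the rows of $Y'$ are independent copies of an admissible row $y'$ with covariance $\Sigma'=V^*\Sigma V$. Primes will denote quantities built from $\Sigma'$ at the same $t$. We abbreviate $p=p_i$ and $\xi=\xi_i$.

**Lemma 4.3 (Update formulas).** We have
$$\rho:=\frac{|1-y_i|^2\det(I+t\Sigma')}{\det(I+t\Sigma)}=|1-\xi|^2+p(\kappa-1).\tag{4.5}$$
For $j\ne i$,
$$\rho\,(p_j'-p_j)=(1-\kappa)|G_{ji}|^2+p|\xi_j|^2-2\operatorname{Re}\big[(1-\bar\xi)G_{ji}\xi_j\big].\tag{4.6}$$
Finally, $\sum_{j\ne i}|p_j'-p_j|\le2$.

*Proof.* These are deterministic statements, so by continuity we may assume $\Sigma\succ0$. Put $D=I+t\Sigma-e_ie_i^*$, $v=e_i^*-y$ and $g=Ge_i$. Then $I+t\Sigma'=V^*DV$, and the columns of $V$ span $\ker v$. The formulas for the restriction of a positive form to a hyperplane read
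$$|v_i|^2\det(V^*DV)=(\det D)\,vD^{-1}v^*,\qquad VG'V^*=D^{-1}-\frac{D^{-1}v^*vD^{-1}}{vD^{-1}v^*}.$$
Here $\det D=p\det(I+t\Sigma)$ and $D^{-1}=G+gg^*/p$. The first formula gives $\rho=p\,vGv^*+|vg|^2$, which expands to (4.5).

With $h=Gy^*$ we have $D^{-1}v^*=(1-\bar\xi)g/p-h$ and $vD^{-1}v^*=\rho/p$. The second formula becomes
$$VG'V^*=G+\rho^{-1}\big[(\kappa-1)gg^*+(1-\bar\xi)gh^*+(1-\xi)hg^*-p\,hh^*\big].$$
Deleting row and column $i$ on the left leaves $G'$, which proves (4.6). It also shows that $G'$ and the corresponding submatrix of $G$ differ by a matrix of rank at most two. Both lie between $0$ and $I$, so their difference has trace norm at most two. ∎

By (4.5),
$$\mathcal D(y)-\log\det(I+t\Sigma)=\mathbb E\log\rho+\mathbb E\big[\mathcal D(y')-\log\det(I+t\Sigma')\big].\tag{4.7}$$

**Lemma 4.4 (One step).** Let $t\ge1$.

(a) There is a constant $C_0\ge2$ such that $\tau\ge C_0$ implies $\mathbb E\log\rho\ge0$.

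In (b) and (c), assume $\tau\le3C_0$ and put $\nu=\|\kappa-\tau\|_4$.

(b) If $1-p+p\tau\ge1/2$, then $\mathbb E\log\rho\ge\log(1-p+p\tau)-C(p/t+\nu^2p^2)$.

(c) The average of $\mathbb E\Phi'$ over the $m$ choices of $i$ is at most $\Phi+C(1+\Phi)/m$.

*Proof.* (a) Write $\rho=(1-p)S_1+pS_2$, where
$$S_1=\Big|1-\frac{\xi}{1-p}\Big|^2,\qquad S_2=y\Big(G-\frac{Ge_ie_i^*G}{G_{ii}}\Big)y^*.$$
Both are squared norms of affine images of $x$. By (4.3), Lemma 4.1(1) and (4.4),
$$\mathbb E\log S_1\ge-\frac{C\,\mathbb E|\xi|^2}{(1-p)^2}\ge-\frac{Cp}{1-p},\qquad\mathbb ES_2\ge\tau-1.$$
Concavity of the logarithm and (4.3) give $\mathbb E\log\rho\ge p(\log(\tau-1)-C)$, which is nonnegative for large $\tau$.

(b) We have $\mathbb E\rho\ge1-p+p\tau$ and $\|\rho-\mathbb E\rho\|_4\le C\sqrt{p/t}+p\nu$. Apply (4.3).

(c) Put $\Delta_j=p_j'-p_j$, $\varepsilon_i=p^2+p/t$ and $\Omega=\{\rho\ge1/2\}$. Sums over $j$ exclude $i$. Since $\|\rho-1\|_2^2\le C\varepsilon_i$, we have $\mathbb P(\Omega^c)\le C\varepsilon_i$. Lemma 4.3 gives $\Phi'-\Phi\le4$ always, so $\Omega^c$ contributes at most $C\varepsilon_i$.

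On $\Omega$ we use $\Phi'-\Phi\le\sum_j\Delta_j^2+2\sum_jp_j\Delta_j$. By (4.4) and (4.6),
$$\sum_j\Delta_j^2\le Cp^2(1+\kappa)^2+C(1+|\xi|)^2\sum_j|G_{ji}|^2|\xi_j|^2.$$
The right side has mean at most $C\varepsilon_i$, by Cauchy–Schwarz and Lemma 4.1(1). With $X=\sum_jp_jG_{ji}\xi_j$, we also have on $\Omega$
$$\sum_jp_j\Delta_j\le2\sum_jp_j|G_{ji}|^2+2p\sum_jp_j|\xi_j|^2-2\operatorname{Re}\Big[\frac{1-\bar\xi}\rho X\Big].$$
The variable $X$ is centered, and $\mathbb E|X|^2\le p/t$ because $G\Sigma G\preceq I/t$. Moreover $\|\mathbf 1_\Omega(1-\bar\xi)/\rho-1\|_2\le C\sqrt{\varepsilon_i}$. So the last term contributes at most $C\varepsilon_i$. Altogether,
$$\mathbb E\Phi'-\Phi\le C\Big(\varepsilon_i+\sum_jp_j|G_{ji}|^2+\frac{p_i\Phi}t\Big).$$
Summed over $i$, the three terms are at most $\Phi+\tau$, $\Phi$ and $\tau\Phi$. ∎

### 4.4 The Lower Bound

We first prove the bound with the wrong constant in front of $t$, and then correct the constant.

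**Lemma 4.5.** For every admissible $y\in\mathbb C^m$ and every $t\ge1$,
$$\mathcal D(y)\ge\log\det(I+t\Sigma)-C_0t-C_1\sum_{l=1}^m\frac1l.$$

*Proof.* We use induction on $m$; the case $m=0$ is trivial. It suffices to treat the $t\in[1,\infty)$ that maximizes the right side. At this point either $\tau=C_0$, or $t=1$ and $\tau\le C_0$. Choose $i$ with the smallest $p_i$.

In the first case $\mathbb E\log\rho\ge0$. In the second, $p\le\tau/m$, so $1-p+p\tau\ge1-p+p^2\ge3/4$. Lemma 4.4(b) then gives $\mathbb E\log\rho\ge-Cp\ge-C_1/m$. In both cases (4.7) closes the induction. ∎

**Proposition 4.6.** There is $\alpha=\alpha(\beta,a)\in(0,1/2)$ with the following property. For every fixed $u_0>0$ and all $z$ with $|z|^2=u\ge u_0$,
$$\mathbb E\,|U(z)-\Lambda(u)|\le C\big(t(u)^{1-\alpha}+\log n\big).$$

*Proof.* Write $t_0=t(u)$. Lemma 4.2 and Jensen's inequality give $\mathbb E(U-\Lambda)_+\le C\log n$. It remains to bound $\mathbb EU(z)=\mathcal D(x/z)$ from below. If $t_0<4$, Lemma 4.5 with $t=4$ does this. So assume $t_0\ge4$.

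Fix $\delta\in(0,1)$ with $\delta t_0\ge2$. Let $\nu_*$ be the supremum of $\|\kappa-\tau\|_4$ over all admissible rows and all $t\ge\delta t_0$ for which $\tau\le3C_0$. Since $\kappa=|yG^{1/2}|^2$ and $G^{1/2}\Sigma G^{1/2}\preceq I/t$, Lemma 4.1 gives
$$\nu_*\le C,\qquad\nu_*^2\le\frac{Cn^{1-a/2}}{\delta t_0}.\tag{4.8}$$

For a large constant $C_2$, set $b_m=0$ when $m\le\delta n$, and $1+b_m=(1+C_2/m)(1+b_{m-1})$ otherwise. Then $b_n\le C\delta^{-C_2}$. We claim that for all $m\le n$, all admissible $y\in\mathbb C^m$ and all $0\le t\le t_0m/n$,
$$\mathcal D(y)\ge\log\det(I+t\Sigma)-t-b_m(1+\nu_*^2\Phi)-C_0\delta t_0-C_1\log(en).\tag{4.9}$$

We use induction on $m$. Three cases need no elimination.

- If $t\le\delta t_0$, apply Lemma 4.5 at $\delta t_0$. This covers all $m\le\delta n$.
- If $t>\delta t_0$ and $\tau\ge3C_0$, apply Lemma 4.5 at $2t$. Since $t\tau$ increases with $t$, doubling $t$ raises the log-determinant by at least $t\tau\log2\ge2C_0t$.
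- If $t>\delta t_0$ and $\tau<1$, decrease $t$ until $\tau=1$ or $t=\delta t_0$. This only increases the right side of (4.9), so it suffices to treat the new $t$.

We may thus assume $t>\delta t_0$ and $1\le\tau\le3C_0$. In particular $m>2$. Put $t'=t(1-1/m)$, so that $t'\le t_0(m-1)/n$. By Lemma 4.3 and $t\tau\le m$,
$$\log\det(I+t\Sigma')-\log\det(I+t'\Sigma')\le\log\frac t{t'}\sum_jp_j'\le\frac{t\tau+2}{m-1}\le\frac{t\tau+6}m.$$
By concavity, $\log(1-p+p\tau)\ge p\log\tau$. Lemma 4.4(b) therefore shows that the average of $\mathbb E\log\rho$ over $i$ is at least
$$\frac tm\,\tau\log\tau-\frac Cm(1+\nu_*^2\Phi).$$

Apply the induction hypothesis to $y'$ at $t'$, where the sum of squared leverage scores is at most $\Phi'$. Insert the result in (4.7), average over $i$, and use Lemma 4.4(c) with $\nu_*\le C$. This gives
$$\begin{aligned}\mathcal D(y)\ge{}&\log\det(I+t\Sigma)-t+\frac tm(\tau\log\tau-\tau+1)\\&-\Big[\Big(1+\frac Cm\Big)b_{m-1}+\frac Cm\Big](1+\nu_*^2\Phi)-C_0\delta t_0-C_1\log(en),\end{aligned}$$
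where $C$ depends on neither $\delta$ nor $C_2$. The remainder $\tau\log\tau-\tau+1$ is nonnegative. Taking $C_2\ge C$ proves (4.9).

Now take $m=n$, $y=x/z$ and $t=t_0$. Then $p_j\le t_0\Gamma_{jj}/u\le Ct_0/n$, so $\Phi\le Ct_0^2/n$. By (4.8) and $t_0\le n$,
$$\Lambda(u)-\mathbb EU(z)\le C\big(\delta^{-C_2-1}t_0^{1-a/2}+\delta t_0+\log n\big).$$
Choose $\alpha=a/(2C_2+4)$ and $\delta=t_0^{-\alpha}$. ∎

### 4.5 Proof of Theorem 3.1

Let $\mathcal C(u)=\#\{k:|\zeta_k|^2>u\}$. By Jensen's formula, the average of $U$ over the circle $|z|^2=u$ equals
$$\sum_k\log_+\frac{|\zeta_k|^2}u=\int_u^\infty\mathcal C(v)\,\frac{dv}v.$$
Fix $u\in(0,\theta)$. By (4.2), $\operatorname{Tr}\Gamma\to\theta$ and $\|\Gamma\|_{\rm op}\le Cn^{-a/2}$. Hence
$$t(u)\ge(\operatorname{Tr}\Gamma-u)/\|\Gamma\|_{\rm op}\ge n^{a/3}.$$
Compare the circle averages at $u$ and $ue^h$ with (4.1), for fixed $h>0$. Since $\mathcal C$ and $t$ are nonincreasing, Proposition 4.6 gives
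$$\mathcal C(ue^h)\le t(u)+O_{\mathbb P}\big(t(u)^{1-\alpha}\big),\qquad\mathcal C(u)\ge t(ue^h)-O_{\mathbb P}\big(t(u)^{1-\alpha}\big).\tag{4.10}$$

We claim that for fixed $\eta\in(0,1)$, with probability tending to one,
$$\mathcal C(ue^{\eta})\le e^{\eta}t(u),\qquad\mathcal C(ue^{-\eta})\ge e^{-\eta}t(u).\tag{4.11}$$
The first inequality is immediate from (4.10). The second needs care, because $t$ can change by a power of $n$ over a short interval.

Choose an integer $r$ with $(1+\alpha)^ra/3>1$, and put $t_j=t(ue^{-j\eta/r})$ for $0\le j\le r$. Since $t_0\ge n^{a/3}$ and $t_r\le n$, some $j<r$ satisfies $t_{j+1}\le t_j^{1+\alpha}$. Applying (4.10) at $ue^{-(j+1)\eta/r}$ with $h=\eta/r$ gives
$$\mathcal C(ue^{-\eta})\ge t_j-O_{\mathbb P}\big(t_j^{1-\alpha^2}\big).$$
As $t_j\ge t(u)$, this proves (4.11).

Take a finite grid in $(0,\theta)$ that cuts it into intervals of length at most $\eta$. With probability tending to one, (4.11) holds at every grid point, and $|\zeta_1|^2\le\theta+\eta$ by Lemma B.2. Work on this event and let $1\le k<n$. By Lemma B.1, $\mathcal E_\Gamma(ke^{\pm\eta})=\mathcal E_\Gamma(k)+O(\eta)$.

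For the upper bound, take the smallest grid point $u>\mathcal E_\Gamma(ke^{-\eta})$. Then $t(u)<ke^{-\eta}$, so $\mathcal C(ue^\eta)<k$ and $|\zeta_k|^2\le ue^\eta\le\mathcal E_\Gamma(k)+C\eta$. If there is no such point, the same bound follows from $|\zeta_1|^2\le\theta+\eta$.

For the lower bound, take the largest grid point $u<\mathcal E_\Gamma(ke^{\eta})$. Then $\mathcal C(ue^{-\eta})\ge k$, so $|\zeta_k|^2\ge ue^{-\eta}\ge\mathcal E_\Gamma(k)-C\eta$. If there is no such point, then $\mathcal E_\Gamma(k)\le C\eta$ and the bound is trivial.

Finally, $\sup_k|\mathcal E_\Gamma(k)-\mathcal E_H(k)|\to0$ by (4.2) and Lemma B.1. Since $\eta$ is arbitrary, the theorem follows. ∎

### 4.6 Proof of Theorem 3.2

Let $N=N_j$ in part (a) and $N=n$ in part (b). By Lemma B.3, $N^{-1}\log\det(I+sNH)\to L(s)$ in probability for each $s\ge0$, where respectively
$$L(s)=\log(1+c_js)+T_{j+1}s,\qquad L(s)=\int\log\big(1+s(T_{\ell+1}+c_\ell r)\big)\,\mathrm{MP}_\gamma(dr).\tag{4.12}$$
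Here $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law with mean $1$ and variance $\gamma$, and $\mathrm{MP}_0=\delta_1$.

By passing to subsequences and conditioning, we may assume that the keys are deterministic and incoherent and that these limits hold for all $s$. The map $B\mapsto N^{-1}\log\det(I+sNB)$ is $s$-Lipschitz in trace norm on positive semidefinite matrices. So by (4.2) we may replace $H$ with $\Gamma$.

The function $L$ is strictly concave. For $u>L'(\infty)$, let $s(u)$ maximize $L(s)-us$ over $s\ge0$, and call the maximum $\Lambda_\infty(u)$. Substituting $t=Nus$ in the definition of $\Lambda$ and using concavity, we get
$$\Lambda(u)/N\to\Lambda_\infty(u),\qquad t(u)/N\to us(u).$$
Since $N/\log n\to\infty$, Proposition 4.6 shows that $U(z)/N\to\Lambda_\infty(|z|^2)$ in $L^1(\mathbb P\otimes dz)$ on compact subsets of $\{|z|^2>L'(\infty)\}$.

Away from the origin, $\Delta U=4\pi\sum_k\delta_{\zeta_k}$ as distributions. Thus $N^{-1}\sum_k\delta_{\zeta_k}$ converges vaguely in probability on this region to the rotation-invariant measure $(4\pi)^{-1}\Delta\Lambda_\infty(|z|^2)$. The limit gives $\{|z|^2>u\}$ the mass $-u\Lambda_\infty'(u)=us(u)$, which is continuous in $u$. By Lemma B.2, no mass escapes to infinity. Therefore
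$$\mathcal C(u,\mathcal A)/N\to\frac{|\mathcal A|}{2\pi}\,us(u)\quad\text{in probability.}$$

In part (a), $L'(\infty)=T_{j+1}$ and $s(u)=\big((u-T_{j+1})^{-1}-c_j^{-1}\big)_+$. This is the stated formula.

In part (b), $L'(0)=T_\ell$ and $L'(\infty)=0$. Also $us(u)\to1$ as $u\to0$, so the vague limit is a probability measure and the convergence is weak. For $0<u<T_\ell$ put $s=s(u)$ and
$$g=\int\frac{\mathrm{MP}_\gamma(dr)}{1+sT_{\ell+1}+sc_\ell r},$$
so that $us=sL'(s)=1-g$. The Marchenko–Pastur equation reads
$$1/g=1+sT_{\ell+1}+\frac{sc_\ell}{1+\gamma sc_\ell g}.$$
With $v=sg$ it becomes $1-g=v\varphi(v)$. Then $u=(1-g)/s=\varphi(v)(1-v\varphi(v))$, as stated. The law is uniform exactly when $u/\mu\{|z|^2\le u\}=\varphi(v)$ is constant, that is, when $\gamma=0$. ∎

## 5 Discussion

### 5.1 The Number of Slow Modes

Nait Saada et al. (2025) propose to counter rank collapse by replacing $A$ with $A-\mathbf 1\mathbf 1^\top/n$. By the argument of Remark 3.3, this matrix has eigenvalues $0,\lambda_2,\dots,\lambda_n$.

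Rescale it by $\sqrt{n/\theta}$ and fix $r$ with $T_2/T_1<r^2<1$. The independent-weight model predicts about $(1-r^2)n$ eigenvalues of modulus greater than $r$. In the regimes of Theorem 3.2 with $d\ll n$, there are only $\Theta(d)$. At these rates, the number of modes that persist under repeated application of the same head is set by the head dimension and does not grow with the context.

### 5.2 Limitations

The queries must be independent Gaussian vectors given the keys, and $\beta$ is fixed. Correlated tokens, causal masks and trained weights are outside our results. Theorem 3.1 concerns moduli only; equidistribution of the arguments is proved on the scales of Theorem 3.2. We have not optimized the exponent $\alpha$, and we make no claim about accuracy at a particular finite size.

## 6 Conclusion

The ordered eigenvalue moduli of random softmax attention follow the learning curve of its kernel. For Gaussian keys this gives an explicit bulk law and one ring for each Taylor degree $j$ with $d^j\ll n$. Proposition 4.6 uses only the independence of the rows and the estimates of Lemma 4.1, so it applies to any other model with those properties.

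# Supplementary Materials

## A Lemmas on a Single Row

Let $q,q'$ be independent $\mathcal N(0,I_d)$ vectors. Put $f_j(q)=\exp(\langle q,w_j\rangle-|w_j|^2/2)$, and let $\mathcal V$ be the complex span of $f_1,\dots,f_n$. Its elements extend to entire functions on $\mathbb C^d$. Let
$$F_s=(e^{sW_{jl}})_{j,l}=\sum_{j\ge0}\frac{s^j}{j!}W^{\circ j}.$$

### A.1 Moments of Exponential Sums

**Lemma A.1.** We have $F_1\succeq cI$ for a constant $c>0$. For $g\in\mathcal V$, $r\ge2$ and complex $\vartheta$ with $|\vartheta|\le14$,
$$\|g\|_r\le C_r\|g\|_2,\qquad\mathbb E|g(q\cos\vartheta+q'\sin\vartheta)|^2\le C\|g\|_2^2.$$

*Proof.* Fix an integer $j_0>1/a$. By (2.1) and Gershgorin's theorem, $W^{\circ j_0}\succeq\frac12\beta^{2j_0}I$, and $\|W^{\circ j}\|_{\rm op}\le(\beta^2+1)^j+1$ for $j\ge j_0$. All $W^{\circ j}$ are positive semidefinite. Hence $F_1\succeq cI$, and for $s\ge1$,
$$F_s\preceq s^{j_0}F_1+C_sI\preceq C_s'F_1.$$

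Let $g=\sum_jb_jf_j$, so that $\|g\|_2^2=b^*F_1b$. The Gaussian noise operator with correlation $(r-1)^{-1/2}$ is a contraction from $L^2$ to $L^r$ (Nelson, 1973). It acts on $\exp(\langle q,w\rangle-|w|^2/2)$ by multiplying $w$ by the correlation. Therefore $\|g\|_r^2\le b^*F_{r-1}b$.

Finally, a Gaussian integral shows that the last expectation in the statement equals $b^*F_sb$ with $s=|\cos\vartheta|^2+|\sin\vartheta|^2\le\cosh28$. ∎

### A.2 Small Values of Exponential Sums

We use the following consequence of Cartan's estimate (Levin, 1996, Lecture 11). Suppose that $h$ is holomorphic near the disc $|\vartheta-\vartheta_0|\le4e$, that $|h|\le1$ there, and that $h(\vartheta_0)\ne0$. Then for $\lambda\ge1$, the real $\vartheta$ with $|\vartheta-\vartheta_0|\le2$ and $|h(\vartheta)|<|h(\vartheta_0)|^\lambda$ form a set of length at most $Ce^{-\lambda}$, where $C$ is absolute.

**Lemma A.2.** If $g\in\mathcal V$ and $\|g\|_2=1$, then $\mathbb E(\log_-|g|)^2\le C$.

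*Proof.* Let $P(b)$ be the supremum of $\mathbb P(|g|<e^{-b})$ over all such $g$, all large $n$ and all incoherent keys. Lemma A.1 and the Paley–Zygmund inequality give $P(1)<1$.

Consider the random entire function $h(\vartheta)=g(q\cos\vartheta+q'\sin\vartheta)$. By Lemma A.1 and the mean value inequality, $\mathbb E\sup_{|\vartheta|\le13}|h|^2\le C$. The values $h(0)$ and $h(\pi/2)$ are independent. So outside an event of probability at most $P(b)^2+Ce^{-2b}$, the supremum of $|h|$ on that disc is at most $e^b$, and one of these two values has modulus at least $e^{-b}$.

In that case, Cartan's estimate for $e^{-b}h$ shows that $|h|\ge e^{-2\lambda b}$ on $[0,\pi/2]$, apart from a set of length at most $Ce^{-\lambda}$. For each real $\vartheta$, $h(\vartheta)$ has the law of $g(q)$. Averaging over $\vartheta$ gives
$$P(2\lambda b)\le P(b)^2+Ce^{-2b}+Ce^{-\lambda}.$$
With $2\lambda=\sqrt b$ we obtain $P(b^{3/2})\le P(b)^2+C_3b^{-8}$ for $b\ge4$. Hence $P(\infty)\le P(\infty)^2$. Since $P(\infty)<1$, it follows that $P(\infty)=0$.

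Choose $b_0\ge4$ with $P(b_0)\le1/4$ and $b_0^2\ge2+C_3$, and put $b_{j+1}=b_j^{3/2}$. Induction gives $P(b_j)\le2^{-2^j-1}+b_j^{-4}$. Therefore
$$\mathbb E(\log_-|g|)^2\le b_0^2+\sum_{j\ge0}b_j^3P(b_j)<\infty.\qquad∎$$

### A.3 The Normalizer and the Proof of Lemma 4.1

A row of $A$ has entries $\omega_jf_j/Z$, where $\omega_j\propto e^{|w_j|^2/2}$, $\sum_j\omega_j=1$ and $Z=\sum_j\omega_jf_j$. By (2.1), $n\omega_j=1+O(n^{-a})$. Hypercontractivity, used as in Lemma A.1, gives for $r\ge2$
$$\|Z-1\|_r^2\le\sum_{j,l}\omega_j\omega_l\big(e^{(r-1)W_{jl}}-1\big)\le C_rn^{-a}.$$
By convexity, $\mathbb EZ^{-r}\le\max_j\mathbb Ef_j^{-r}\le C_r$. Thus $\|1/Z-1\|_r\le C_rn^{-a/2}$. Hölder's inequality and Lemma A.1 now give
$$\|g/Z-g\|_r\le C_rn^{-a/2}\|g\|_2\qquad\text{for all }g\in\mathcal V.\tag{A.1}$$
The entries of a row of $A$ sum to one, so every scalar affine function of $x$ equals $g/Z$ for some $g\in\mathcal V$.

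**Parts 1 and 2.** For scalar $y$, these follow from (A.1), Lemmas A.1 and A.2, and the inequality $\log_-|g/Z|\le\log_-|g|+\log_+Z$. In general, $S/\mathbb ES$ is a convex combination of the variables $|y_l|^2/\mathbb E|y_l|^2$ over the nonzero coordinates. Both claims then follow from the triangle inequality and the convexity of $\log_-$.

**Part 3.** Write $y=\mathbf g/Z$ with $\mathbf g=(f_1,\dots,f_n)B'$. By (A.1), $B'^*F_1B'\preceq2I/t$, and so $\|B'\|_{\rm op}^2\le C/t$. Also $\|W\|_{\rm op}\le Cn^{1-a}$. Therefore
$$\big|\nabla|\mathbf g|\big|\le C\sqrt{n^{1-a}/t}\;\max_jf_j.$$
Bounding the maximum through a high moment gives $\|\max_jf_j\|_8\le Cn^{a/4}$. The Gaussian inequality $\|h-\mathbb Eh\|_8\le C\|\nabla h\|_8$ (Pisier, 1986) and (A.1) yield
$$\big\||y|-\mathbb E|\mathbf g|\big\|_8\le C_{\bar\tau}\sqrt{n^{1-a/2}/t}.$$
Since $\||y|+\mathbb E|\mathbf g|\|_8\le C_{\bar\tau}$, Hölder's inequality gives the same bound for $\|S-(\mathbb E|\mathbf g|)^2\|_4$. This proves part 3.

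**Equation (4.2).** By (A.1), $\|\sqrt n\,x_j-(f_j-1)\|_2\le Cn^{-a/2}$. The variables $(f_j-1)/\sqrt n$ have Gram matrix $H$, which gives the entrywise bound. It also shows that $\Gamma=X^*X$ and $H=\hat X^*\hat X$ for operators $X,\hat X:\mathbb C^n\to L^2$ with bounded Hilbert–Schmidt norms, at Hilbert–Schmidt distance $O(n^{-a/2})$. This gives the trace norm bound. ∎

## B Technical Lemmas

**Lemma B.1.** The function $\mathcal E_B$ is $(\operatorname{Tr}B)$-Lipschitz in $\log k$. If $\|B-B'\|_*\le\eta^2/(\eta+\operatorname{Tr}B)$, then $\mathcal E_{B'}\le\mathcal E_B+\eta$.

*Proof.* Put $\psi_B=\operatorname{Tr}B(uI+kB)^{-1}$. Then $0\le-k\,\partial_k\psi_B\le\psi_B$, and Cauchy–Schwarz gives $-\partial_u\psi_B\ge\psi_B^2/\operatorname{Tr}B$. Implicit differentiation of $\psi_B=1$ proves the first claim for $k<\operatorname{rank}B$. The curve reaches zero continuously at $k=\operatorname{rank}B$ and stays there.

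The same inequality gives $\partial_u(1/\psi_B)\ge1/\operatorname{Tr}B$. So at $u=\mathcal E_B(k)+\eta$ we have $\psi_B\le1-\eta/(\eta+\operatorname{Tr}B)$. The ordered eigenvalues of $B$ and $B'$ are at $\ell^1$ distance at most $\|B-B'\|_*$. Hence $|\psi_B-\psi_{B'}|\le\|B-B'\|_*/\eta$ at this $u$, and $\psi_{B'}\le1$. ∎

**Lemma B.2.** For every $\eta>0$, $\mathbb P(|\zeta_1|^2>\theta+\eta)\to0$.

*Proof.* We follow the method of Bordenave et al. (2022). Fix $k$ and expand $\mathbb E(\operatorname{Tr}M^k)^2$ over labelings of two $k$-cycles by row indices. Each term is $O(n^{-k})$ by Lemma 4.1, and it vanishes if some label occurs exactly once. Labelings with fewer than $k$ distinct labels contribute $O(1/n)$.

Each remaining labeling defines a perfect matching of the $2k$ positions, and its term is a product of $k$ entries of $\Gamma$. By (4.2), this product is $o(n^{-k})$ unless the successors of matched positions are matched. At most $k+1$ matchings have this property: $k$ between the two cycles, and possibly the antipodal matching within each. Hence
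$$\limsup_n\mathbb E(\operatorname{Tr}M^k)^2\le(k+1)\theta^k.$$

By Lemma 4.2 and Montel's theorem, the functions $P_n(w)=\det(I-wM)$ are tight on the disc $|w|<\theta^{-1/2}$. Let $(P,(\chi_k)_k)$ be a joint limit in law of $(P_n,(\operatorname{Tr}M^k)_k)$ along a subsequence. Then $\mathbb E\chi_k^2\le(k+1)\theta^k$, so $\sum_k\chi_kw^k/k$ converges almost surely on the disc. Newton's identities give $P=\exp(-\sum_k\chi_kw^k/k)$, which has no zeros. Consequently, with probability tending to one, $P_n$ has no zero in $|w|\le(\theta+\eta)^{-1/2}$. ∎

**Lemma B.3.** Under the assumptions of Theorem 3.2, $N^{-1}\log\det(I+sNH)$ converges in probability to the functions in (4.12), for $N=N_j$ with $1\le j<\ell$ and for $N=n$ respectively.

*Proof.* Let $K$ be the matrix with rows $\mathbf k_i$. Then $H=\sum_{l\ge1}c_lB_l$ with $B_l=(KK^\top/d)^{\circ l}/n$. With probability tending to one, $\operatorname{Tr}B_l\le2^l$ for all $l$. Our functional is $s$-Lipschitz in trace norm, so we may truncate the series at a fixed degree and let that degree grow at the end.

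Let $X_l$ be the $n\times N_l$ matrix of square-free monomials of degree $l$ evaluated at the keys, and put $R_l=X_lX_l^\top/(nN_l)$. The matrix $B_l-(l!N_l/d^l)R_l$ is positive semidefinite, and its expected trace tends to zero. Hence $\|B_l-R_l\|_*\to0$ and $\operatorname{Tr}R_l\to1$ in probability.

The monomials are orthonormal, and their squares sum to at most $|\mathbf k|^{2l}/l!$. This gives
$$\mathbb E\operatorname{Tr}R_l=1,\qquad\mathbb E\operatorname{Tr}R_l^2\le\frac1{N_l}+\frac{1+o(1)}n.\tag{B.1}$$
Apply Cauchy–Schwarz to the top $\min(n,N_l)$ eigenvalues of $R_l$. If $N_l\ll n$, we obtain $\|R_l-\Pi_l/N_l\|_*\to0$ for a projection $\Pi_l$ of rank $N_l$. If $N_l\gg n$, we obtain $\|R_l-I/n\|_*\to0$.

The degrees with $N_l\ll N$ contribute a matrix of bounded trace and rank at most $r=o(N)$. By subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices, removing them changes the log-determinant by at most $r\log(1+CN/r)=o(N)$.

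**The case $N=N_j$.** Let $B=\sum_{l>j}c_lR_l$ and $D=I+sc_j\Pi_j$. By (B.1), $N\operatorname{Tr}B^2\to0$. We have
$$N^{-1}\log\det(D+sNB)=\log(1+sc_j)+s\operatorname{Tr}D^{-1}B+O(N\operatorname{Tr}B^2).$$
Moreover,
$$0\le\operatorname{Tr}B-\operatorname{Tr}D^{-1}B\le\operatorname{Tr}\Pi_jB\le(N\operatorname{Tr}B^2)^{1/2}\to0.$$
The limit of $\operatorname{Tr}B$ tends to $T_{j+1}$ as the truncation is removed. This gives the first function in (4.12).

**The case $N=n$.** The degrees above $\ell$ contribute $T_{\ell+1}I/n$. If $\gamma=0$, degree $\ell$ contributes $c_\ell I/n$.

If $\gamma>0$, we use the random tensor theorem of Bryson et al. (2021). It covers the vector of all square-free monomials of a fixed degree in independent centered variables with unit variance and bounded fourth moment. It states that the sample covariance of such vectors obeys the Marchenko–Pastur law when dimension and sample size are proportional. Thus the spectral distribution of $nR_\ell$ converges weakly to $\mathrm{MP}_\gamma$. Its first moment tends to one, so the integral of $\log(1+sT_{\ell+1}+sc_\ell r)$ converges too. This gives the second function in (4.12). ∎
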